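# Guarantees for Myopic Exploration without Realizability under Small Action Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann et al. (2022) showed that $\varepsilon$-greedy reinforcement learning is efficient when changing the action changes each transition probability by a factor of at most $\delta\approx1+1/H$. Their guarantee needs a realizable, Bellman complete function class of bounded Bellman Eluder dimension. We ask what small action variation gives without these assumptions, when the goal is to compete with the best policy in a given class. The answer is governed by the $L^1$ error of approximating a binomial likelihood ratio by a polynomial. At small fixed accuracy, polynomially many episodes suffice if and only if $\delta=1+O(H^{-1/2})$. At this threshold the sample complexity is $\widetilde\Theta(H^k)$ for an explicit integer $k$, for all accuracies outside a sparse set. Myopic exploration attains this rate, and no adaptive algorithm improves on it. For off-policy evaluation we find the exact limiting minimax error. It is a staircase that drops only when the number of episodes passes an integer power of $H$.

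## 1 Introduction

In contextual bandits, random exploration needs no modeling assumption: importance weighting finds a nearly best policy in any finite class $\Pi'$. In MDPs with $A$ actions and horizon $H$, the same method needs about $A^H\ln|\Pi'|$ episodes (Kearns et al., 2000).

Dann et al. (2022) introduced a parameter that connects the two settings. The *multiplicative action variation* $\delta_P$ is the largest factor by which the choice of action can change a transition probability. Their bound for $\varepsilon$-greedy grows as $\delta_P^H$, and it relies on realizability, completeness and bounded Bellman Eluder dimension. At $\delta_P=1$, none of these is needed to compete with a policy class. This leads to our question:

> *How large can the action variation be before myopic exploration stops finding the best policy in an arbitrary class, and can strategic exploration do better?*

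Our contributions are as follows.

- We define the *extrapolation error* $\sigma_k$, the value of a small linear program. We show that it behaves like the square root of a Poisson tail probability.
- We give an estimator with bias at most $\sigma_k/2$ and variance of order $H^k$. It uses the episodes of any $\varepsilon$-greedy run and assumes nothing about the function class that produced them.
- We prove lower bounds in terms of the same $\sigma_k$. They hold for all adaptive algorithms, and for evaluation they match the constant.

For fixed $A$ and accuracy $\lambda$, the minimax number of episodes per unit of $\ln|\Pi'|$ is as follows.

| $\delta_P-1$ | Sample complexity |
|---|---|
| $H^{-\gamma}$, $\gamma>1/2$ | $O(\lambda^{-4\gamma/(2\gamma-1)})$ for every $H$, and this exponent is optimal |
| $c/\sqrt H$ | $\widetilde\Theta(H^k)$ for most fixed $\lambda$, where $k\sim\frac{2\ln(1/\lambda)}{\ln\ln(1/\lambda)}$ as $\lambda\to0$ |
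| $H^{-\gamma}$, $0<\gamma<1/2$ | $\exp\big((1+o(1))\gamma(1-1/A)^2H^{1-2\gamma}\ln H\big)$ at $\lambda=1/H$ |

The middle row is the scaling of a random walk that discretizes a diffusion with controlled drift. There the factor $\delta_P^H$ is already $e^{\Theta(\sqrt H)}$.

## 2 Preliminaries

**Episodic MDP.** There are countably many states, $A\ge2$ actions, a horizon $H\ge2$ and a fixed initial state. We write $m=H-1$. Given $(x_h,a_h)$, the reward $r_h\ge0$ and the next state $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$ are drawn independently. The mean reward is $\bar r_h(x_h,a_h)$. Under every policy, $\sum_hr_h\le1$ almost surely. The expected return of $\pi$ is $V^\pi$.

**Action variation.** As in Definition 3 of Dann et al. (2022), an MDP has action variation at most $\delta$ if
$$P_h(x'\mid x,a)\le\delta\,P_h(x'\mid x,a')\qquad\text{for all }h,x,x',a,a'.$$
We denote this class by $\mathcal M_\delta$ and take $1<\delta\le2$. Rewards may depend arbitrarily on actions.

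**Sample complexity.** The learner knows $\delta$ and a finite class $\Pi'$ of deterministic policies, such as the greedy policies of a value function class. It *succeeds* if it returns a policy, not necessarily in $\Pi'$, of value at least $\max_{\pi\in\Pi'}V^\pi-\lambda$, where $\lambda\in(0,1)$.

Let $n(\Pi',\lambda)$ be the least number of episodes with which some algorithm succeeds with probability at least $3/4$ in every MDP of $\mathcal M_\delta$. The algorithm may explore in any way. Define
$$N^\star(\lambda)=\sup_{\Pi'}\frac{n(\Pi',\lambda)}{\ln(2|\Pi'|)}.$$

**Notation.** We write $e_j$ for the $j$-th elementary symmetric polynomial and $\mathrm{kl}$ for the Bernoulli relative entropy. For $y\in\{0,1\}^m$, let $|y|=\sum_hy_h$, and let $\mathbb E_t$ denote expectation when the bits are independent with mean $t$. Expressions of the form $(a/k)^k$ equal $1$ at $k=0$.

## 3 Policy Selection with Myopic Exploration

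Each episode is collected by a known Markov policy $\nu$, which may depend on earlier episodes. We require only a floor
$$\nu_h(a\mid x)\ge w\qquad\text{for all }h,x,a.$$
Every $\varepsilon$-greedy algorithm has floor $w=\varepsilon/A$. This includes Algorithm 1 of Dann et al. (2022) run with an arbitrary function class.

**Algorithm 1.** The inputs are $n$ episodes, the class $\Pi'$, a confidence parameter $\beta\in(0,1)$ and weights $\omega_0,\dots,\omega_k$.

1. For each $\pi\in\Pi'$ and each episode, mark the steps. If $a_h=\pi_h(x_h)$, set $b_h=1$ with probability $w/\nu_h(a_h\mid x_h)$. In all other cases set $b_h=0$.
2. With $W_h=b_h/w-1$, compute
$$U_h=\sum_{j=0}^k\omega_j\,e_j(W_1,\dots,W_h),\qquad Y=\frac{1-\omega_0}2+\sum_{h=1}^H\frac{b_h}{w}\,r_h\,U_{h-1}.$$
3. Form $J=\lceil8\ln(2|\Pi'|/\beta)\rceil$ consecutive blocks of $\lfloor n/J\rfloor$ episodes. Let $\widehat V^\pi$ be the median of the block averages of $Y$.
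4. Return a maximizer of $\widehat V^\pi$.

With $k=m$ and all weights equal to one, $Y$ is an importance sampling estimate. A smaller $k$ keeps only the interactions among at most $k$ earlier actions. We next choose the weights to compensate for the omitted terms.

## 4 Extrapolation Error

Suppose each mark $b_h$ is reported through a noisy bit $y_h$, which equals $b_h$ with probability $p$. The bit then has mean $q$, where
$$p=\frac{\delta}{1+\delta},\qquad q=wp+(1-w)(1-p).$$
If every step were marked, the bit would have mean $p$. The likelihood ratio between the two situations is
$$L(y)=\prod_{h=1}^m(1+\xi_h)=\sum_{j=0}^me_j(\xi),\qquad \xi_h=\frac{(p-q)(y_h-q)}{q(1-q)}.$$

**Definition 1 (extrapolation error).** For $0\le k\le m$, let
$$\sigma_k=\min_{\deg\psi\le k}\mathbb E_q\big|L(y)-\psi(|y|)\big|,\qquad \deg(\lambda)=\min\{k:\sigma_k\le\lambda\}.$$

These numbers depend only on $(H,\delta,w)$ and satisfy $1\ge\sigma_0\ge\dots\ge\sigma_m=0$. Since $e_j(\xi)$ is a polynomial of exact degree $j$ in $|y|$, a minimizer can be written as $\psi=\sum_{j\le k}\omega_je_j(\xi)$. **We use these weights in Algorithm 1.**

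The dual program supplies the hard instances.

**Lemma 1.** The error $\sigma_k$ is the maximum of $\mathbb E_p\varphi$ over symmetric functions $\varphi:\{0,1\}^m\to[-1,1]$ that are orthogonal under $\mathbb E_q$ to all polynomials in $y$ of degree at most $k$. The orthogonality holds if and only if $t\mapsto\mathbb E_t\varphi$ vanishes to order at least $k+1$ at $q$.

## 5 When Is the Extrapolation Error Small?

Put
$$\rho=(1-w)(\delta-1),\qquad B=m\rho^2/2.$$
The binomial Chernoff bound is $\mathrm{Ch}(d,u,K)=\exp(-d\,\mathrm{kl}(K/d\,\|\,u))$ if $K>du$, and $1$ otherwise.

**Theorem 1.** For $1\le K\le m$,
$$\sigma_{K-1}^2\le\mathrm{Ch}\big(m/2+K,\ \rho^2,\ K\big).$$
For every integer $d$ with $K\le d<m/2$ and $d\equiv K\pmod 2$,
$$\sigma_{K-1}^2\ge\frac{1-2d/m}{\pi}\,\mathrm{Ch}\big(d,\ \rho^2/\delta^2,\ K\big).$$

When $\delta\approx1$, $K\ll m$ and $d\approx m/2$, both bounds involve a tail with mean about $B$. Define the Poisson rate function $I(B,K)=K\ln(K/B)-K+B$ for $K>B$, and $I(B,K)=0$ otherwise. Let $\kappa>B$ solve
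$$I(B,\kappa)=2\ln(1/\lambda).$$

**Corollary 1.** Fix $w$ and let $H\to\infty$.

(a) If $\delta\to1$, $\lambda\to0$, $\kappa\to\infty$ and $\kappa=o(H)$, then $\deg(a\lambda)=(1+o(1))\kappa$ for every fixed $a>0$.

(b) Let $\delta=1+c/\sqrt H$ with $c>0$ fixed, and put $\mu=(1-w)c$. For each fixed $k$,
$$\sigma_k\to\sigma_k^\infty:=\min_{\deg\psi\le k}\mathbb E\big|e^{\mu Z-\mu^2/2}-\psi(Z)\big|,\qquad Z\sim N(0,1).$$
For $K\ge1$ and $\tau\in(0,1)$,
$$\frac\tau\pi\,e^{-I((1-\tau)\mu^2/2,\,K)}\le(\sigma^\infty_{K-1})^2\le e^{-I(\mu^2/2,\,K)}.$$
In particular, $\ln(1/\sigma_k^\infty)\sim\frac k2\ln k$ as $k\to\infty$.

(c) If $\delta\to1$ and $1\le K=o(H)$, then $(\delta-1)^K=o(\sigma_{K-1})$.

## 6 Theoretical Guarantees

**Theorem 2 (Sample Complexity Upper Bound).** There is an absolute constant $C$ with the following property. Let $\Lambda_k=w^{-2}(CH/(wk))^k$ and $n\ge J$. In every MDP of $\mathcal M_\delta$, with probability at least $1-\beta$,
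$$\max_{\pi\in\Pi'}|\widehat V^\pi-V^\pi|\le\frac{\sigma_k}2+C\sqrt{\frac{\Lambda_k\ln(2|\Pi'|/\beta)}n}.$$
Hence, for $\lambda>\sigma_k$, Algorithm 1 succeeds with probability at least $1-\beta$ using
$$O\Big(\frac{\Lambda_k\ln(2|\Pi'|/\beta)}{(\lambda-\sigma_k)^2}\Big)$$
episodes. For a single policy, the plain average of $Y$ has mean absolute error at most $\sigma_k/2+C\sqrt{\Lambda_k/n}$.

### 6.1 Lower Bound

**Theorem 3 (Sample Complexity Lower Bound).** Let $0\le k<m$ and $\eta=(w(\delta-1)^2)^{k+1}$.

(a) Let $w=1/A$ and $\lambda\le\sigma_k/2-4\sqrt\eta$. There is a class $\Pi'$ of at most $\lceil3H\ln(A)/\eta\rceil$ open-loop policies such that
$$n(\Pi',\lambda)>\frac1{64\eta}.$$

(b) Let $w=\varepsilon/A$. There are a deterministic policy $\pi$ and an $\varepsilon$-greedy policy $\nu$ such that every estimator $\widehat V$ based on $n$ episodes of $\nu$ satisfies
$$\sup_{\mathcal M_\delta}\mathbb E|\widehat V-V^\pi|\ge\frac{\sigma_k}2\big(1-\sqrt{2n\eta}\big).$$

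### 6.2 Minimax Rates

In the next theorem, $\sigma_k^\infty$ and $\kappa$ are computed with $w=1/A$. All its upper bounds are attained by uniform exploration.

**Theorem 4.** Fix $A$.

(a) Let $\delta=1+H^{-\gamma}$ with $\gamma>1/2$. Then $N^\star(\lambda)=O(\lambda^{-4\gamma/(2\gamma-1)})$, uniformly in $H$. For each fixed integer $K\ge1$, this bound is attained up to a factor $O(\ln H)$ at some $\lambda\asymp H^{-K(\gamma-1/2)}$.

(b) Let $\delta=1+c/\sqrt H$, and fix $\lambda$ and $k\ge1$. As $H\to\infty$,
$$\lambda>\sigma_k^\infty\ \Rightarrow\ N^\star(\lambda)=O(H^k),\qquad\quad \lambda<\sigma_{k-1}^\infty/2\ \Rightarrow\ N^\star(\lambda)=\Omega(H^k/\ln H).$$

(c) For fixed $\lambda\le1/6$, the quantity $N^\star(\lambda)$ is polynomially bounded in $H$ if and only if $\delta=1+O(H^{-1/2})$.

(d) If $\delta\to1$, $\lambda\to0$, $\kappa\to\infty$ and $\kappa=o(H)$, then
$$\ln N^\star(\lambda)=(2+o(1))\,\kappa\ln\frac1{\delta-1}.$$

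Part (b) determines the exponent for every $\lambda<\sigma_0^\infty$ outside the intervals $[\sigma_k^\infty/2,\sigma_k^\infty]$. By Corollary 1(b), these intervals have density zero on the scale $\ln(1/\lambda)$. The exponent is unbounded as $\lambda\to0$, so no bound at the threshold is polynomial jointly in $H$ and $1/\lambda$.

Part (a) includes the case $\delta=1+1/H$ highlighted by Dann et al. (2022). Under their assumptions the rate is $\mathrm{poly}(H)/\lambda^2$. Without those assumptions that rate is impossible, and the optimal horizon-free exponent is $4$.

For evaluation, the factor of two in part (b) disappears. Let $\mathcal R(n)$ be the minimax mean absolute error over $\mathcal M_\delta$ for estimating $V^\pi$ from $n$ episodes of $\nu$. Here we take the worst deterministic $\pi$ and the worst $\varepsilon$-greedy $\nu$.

**Theorem 5 (Exact Minimax Error).** Fix $A,\varepsilon,c$ and $k\ge0$, and let $w=\varepsilon/A$ and $\delta=1+c/\sqrt H$. If $n/H^k\to\infty$ and $n/H^{k+1}\to0$, then
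$$\mathcal R(n)\to\frac12\min_{\deg\psi\le k}\mathbb E\big|e^{\mu Z-\mu^2/2}-\psi(Z)\big|,\qquad\mu=(1-\varepsilon/A)c.$$

For example, $H^{2.9}$ episodes give the same limiting error as $H^{2.1}$ episodes.

### 6.3 Proof Sketch

Bounded action variation lets us simulate each transition from the noisy bit $y_h$, without knowing the mark $b_h$. Consequently $V^\pi=\mathbb E_q[\varphi L]$ for some unknown function $\varphi$ with values in $[0,1]$. The bits are not observed, but $\mathbb E[U_m\mid y]=\psi(|y|)$. The estimator therefore replaces $L$ by its best polynomial approximation.

For the lower bound, we pay a final reward determined by the dual solution of Lemma 1, and we hide the bits behind random state labels. The actions then affect the reward only through interactions of order greater than $k$. Each order reduces the squared signal by a factor of at most $w(\delta-1)^2$.

## 7 Related Work

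The closest result on agnostic learning is by Sekhari et al. (2021). For transition rank $d$, they extrapolate from uniform exploration and obtain an upper bound of order $(H/d)^{4d}$ in the horizon. Their lower bound has exponent about $d/2$. We borrow their way of hiding latent states among many observations. Our class has no rank restriction, and our exponents match. Jia et al. (2023) and the preprint arXiv:2612.24588 study agnostic learning through the complexity of the policy class.

The closest estimators are the Taylor expansions of Tang et al. (2020) and Farias et al. (2022). Setting all $\omega_j=1$ gives a finite-horizon version of their idea. Farias et al. treat mixing chains under small additive perturbations, and their variance lower bound concerns unbiased estimators. We assume no mixing, optimize the weights, and prove optimality among all estimators. Mou (2026) studies controlled diffusions using value function classes, with guarantees that depend on their approximation error.

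Bounded action variation says that the next state is a differentially private function of the action. The simulation by noisy bits is the randomized response reduction of Kairouz et al. (2015). The scale $H^{-1/2}$ is familiar from advanced composition (Dwork et al., 2010).

Pairing polynomial approximation with moment matching is a standard method in functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Ma et al. (2021) used polynomial approximation for off-policy evaluation in bandits. Theorem 1 is in the spirit of the weighted polynomial inequalities of Mhaskar and Saff (1984).

## 8 Conclusion and Future Work

Small action variation alone makes myopic exploration efficient up to $\delta-1\asymp H^{-1/2}$, and strategic exploration does not move this threshold. The exponent for learning remains undetermined inside the intervals $[\sigma_k^\infty/2,\sigma_k^\infty]$. Algorithm 1 also needs to know $\delta$ and enumerates $\Pi'$, so adaptive and computationally efficient versions are open.

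## A Proofs for Bounds on the Extrapolation Error

We repeatedly use $1-p\le q\le p$ and $p-q=\rho/(1+\delta)$.

**Proof of Lemma 1.** Apply $L^1$–$L^\infty$ duality in the finite-dimensional space of functions of $|y|$. This gives the stated maximum, with orthogonality to polynomials in $|y|$. By symmetrization, that is equivalent to orthogonality to all polynomials in $y$ of degree at most $k$. Finally,
$$\mathbb E_t\varphi=\sum_j\Big(\frac{t-q}{p-q}\Big)^j\,\mathbb E_q[\varphi\,e_j(\xi)],$$
which proves the second claim. ∎

**Proof of Theorem 1.** Call a polynomial $g$ *admissible* if
$$g(s)=\sum_{j=0}^m\binom mj\varphi_j\Big(\frac{1+s}2\Big)^j\Big(\frac{1-s}2\Big)^{m-j}\tag{1}$$
with all $\varphi_j\in[-1,1]$. Equivalently, $g(s)=\mathbb E_{(1+s)/2}\varphi$ for a symmetric $\varphi$ bounded by one.

The family of functions $t\mapsto\mathbb E_t\varphi$ is closed under composition with any affine map $\alpha:[0,1]\to[0,1]$. To see this, resample each bit $y_h$ with mean $\alpha(y_h)$ and average $\varphi$.

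For complex $s$, put $D(s)=(|1+s|+|1-s|)/2$, so that
$$D(s)^2=\frac{1+|s|^2+|1-s^2|}2.\tag{2}$$
Admissible polynomials satisfy $|g|\le D^m$.

*Upper bound.* Let $\varphi$ attain $\sigma_{K-1}$ in Lemma 1. Since $1/(1+\delta)\le\min(q,1-q)$, the polynomial $g(s)=\mathbb E_{q+s/(1+\delta)}\varphi$ is admissible. It vanishes to order at least $K$ at $0$, and $g(\rho)=\sigma_{K-1}$.

On a circle $|s|=r<1$, the number $a=|1-s^2|$ lies in $[1-r^2,1+r^2]$. The function $(1+r^2+a)/(2\sqrt a)$ decreases on this interval. By (2),
$$|g(s)|\,|1-s^2|^{-m/4}\le(1-r^2)^{-m/4}.$$
The function $g(s)s^{-K}(1-s^2)^{-m/4}$ is analytic in the unit disc. For $\rho\le r<1$, the maximum principle gives
$$\sigma_{K-1}^2\le\Big(\frac{\rho^2}{r^2}\Big)^K\Big(\frac{1-\rho^2}{1-r^2}\Big)^{m/2}.$$
Take $r^2=K/(m/2+K)$ if this exceeds $\rho^2$. Otherwise the claim is just $\sigma_{K-1}\le1$.

*Lower bound.* Write $d=K+2\ell$. Let $g(s)$ be $s^K(1-s^2)^\ell$ divided by its maximum on $[0,1]$, which is attained at $s^2=K/d$. The function $(a,a')\mapsto a^{K/2}a'^{\,\ell}$ is homogeneous of degree $d/2$. Together with (2) and the inequality $a\le((1+a)/2)^2$, this gives
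$$|g(s)|\le\big(|s|^2+|1-s^2|\big)^{d/2}\le D(s)^{2d}\qquad(s\in\mathbb C).$$

Expand $g$ as in (1), with real coefficients $\varphi_j$ that we now bound. If $|z_1|+|z_2|=1$ and $s=(z_1-z_2)/(z_1+z_2)$, then $D(s)=1/|z_1+z_2|$. Hence, using continuity when $z_1+z_2=0$,
$$\Big|\sum_j\binom mj\varphi_jz_1^jz_2^{m-j}\Big|\le|z_1+z_2|^{m-2d}.$$
In particular $|\varphi_0|,|\varphi_m|\le1$.

For $0<j<m$, set $t=j/m$, $z_1=te^{i\theta}$ and $z_2=1-t$. For $|\theta|\le\pi$,
$$|z_1+z_2|^2=1-4t(1-t)\sin^2(\theta/2)\le e^{-4t(1-t)\theta^2/\pi^2}.$$
Extracting the $j$-th Fourier coefficient in $\theta$ yields
$$\binom mjt^j(1-t)^{m-j}|\varphi_j|\le\sqrt{\frac{\pi}{8(m-2d)t(1-t)}}.$$
By Fact 2 in Appendix D, $|\varphi_j|\le\sqrt{\pi m/(m-2d)}$. Thus $\tilde g=g\sqrt{(1-2d/m)/\pi}$ is admissible.

Let $s_0=\min(\rho/\delta,\sqrt{K/d})$. The map $t\mapsto s_0(t-q)/(p-q)$ sends $[0,1]$ into $[-1,1]$, because $|t-q|\le p$ and $s_0/(p-q)\le1/p$. Composing $\tilde g$ with this map gives a feasible point in Lemma 1 with value $\tilde g(s_0)$. Since $g(s_0)^2=\mathrm{Ch}(d,\rho^2/\delta^2,K)$, the bound follows. ∎

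**Proof of Corollary 1.** For $du<K<d$,
$$-\ln\mathrm{Ch}(d,u,K)=\int_u^{K/d}\frac{K-dt}{t(1-t)}\,\mathrm dt.$$
Omitting the factor $1-t$ gives $I(du,K)$. Therefore, for all $K<d$,
$$I(du,K)\le-\ln\mathrm{Ch}(d,u,K)\le\frac{I(du,K)}{1-K/d}.\tag{3}$$
The function $I$ is homogeneous of degree one, nonincreasing in its first argument and nondecreasing in its second.

(a) Fix $\tau\in(0,1)$. For $K=\lceil(1+\tau)\kappa\rceil$, we eventually have $(m/2+K)\rho^2\le(1+\tau)B$. Theorem 1 and (3) then give $\sigma_{K-1}\le\lambda^{1+\tau}=o(\lambda)$.

For $K=\lfloor(1-\tau)\kappa\rfloor$, choose $d=(1-\tau/2)m/2+O(1)$ of the right parity. Eventually $d\rho^2/\delta^2\ge(1-\tau)B$, so
$$\sigma_{K-1}\ge\sqrt{\tau/(4\pi)}\,\lambda^{1-\tau+o(1)}\gg\lambda.$$
Since $\tau$ is arbitrary, the claim follows.

(b) Let $Z_m=(|y|-mq)/\sqrt{mq(1-q)}$. The variable $\ln L$ is affine in $Z_m$, with slope tending to $\mu$ and intercept tending to $-\mu^2/2$. Both $\mathbb E_qL^2$ and each fixed moment of $Z_m$ stay bounded.

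By the central limit theorem and uniform integrability, the convex functions
$$(a_0,\dots,a_k)\mapsto\mathbb E_q\Big|L-\sum_ja_jZ_m^j\Big|$$
converge pointwise, and hence locally uniformly, to their Gaussian counterpart. The limit is coercive, so the minima converge.

The two inequalities follow from Theorem 1 and (3) with $d=(1-\tau)m/2+O(1)$. Taking $\tau=1/2$ gives the last claim.

(c) Take $d=m/4+O(1)$ and $u=\rho^2/\delta^2$. Split $d$ trials into $K$ groups and require a success in each. This gives
$$\mathrm{Ch}(d,u,K)\ge\Pr(\mathrm{Bin}(d,u)\ge K)\ge\big(\tfrac12\min\{1,u\lfloor d/K\rfloor\}\big)^K.$$
The base on the right, divided by $(\delta-1)^2$, tends to infinity. Apply Theorem 1. ∎

## B Proof of the Sample Complexity Lower Bound

Let $\varphi$ attain $\sigma_k$ in Lemma 1.

**Construction.** Fix $\theta\in[A]^m$ and a large integer $M$. A state at step $h\in\{2,\dots,H\}$ is a tuple $(y_1,\dots,y_{h-1},i)$ with $i\in[M]$. At step $h\le m$, action $a$ appends a bit $y_h$ and draws a fresh uniform index $i$. The bit has mean $p$ if $a=\theta_h$ and mean $1-p$ otherwise. The only nonzero reward comes at step $H$ and is Bernoulli with mean $(1+\varphi(y))/2$.

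This MDP lies in $\mathcal M_\delta$. The open-loop policy $\theta$, with an arbitrary last action, has value $(1+\sigma_k)/2$.

**Hiding the states.** Rename the states of each layer by a uniformly random bijection onto $[2^{h-1}M]$. In the *ideal process*, the learner instead sees a fresh uniform label at each step, independent of the bits.

Over $n_0$ episodes, the two processes differ by at most $Hn_0^2/M$ in total variation. To see this, reveal each bijection only as its values are needed. In episode $t$, the index in a given layer repeats an earlier one with probability at most $(t-1)/M$. If it does not, the label is uniform among the unused labels, which is within $(t-1)/M$ of uniform. Summing over episodes and layers proves the claim.

**Size of the signal.** In the ideal process, the actions within an episode do not depend on its bits. Given the past and the action sequence $a$, the reward therefore has mean $(1+\Phi(\theta,a))/2$, where
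$$\Phi(\theta,a)=\mathbb E[\varphi(y)\mid b],\qquad b_h=\mathbf 1\{a_h=\theta_h\}.$$

Suppose the $b_h$ are independent with mean $w$. Expand $\varphi$ in the orthonormal basis $\prod_{h\in S}(y_h-q)/\sqrt{q(1-q)}$. Only sets with $|S|>k$ occur. Since $\mathbb E[y_h-q\mid b_h]=(2p-1)(b_h-w)$, conditioning on $b$ maps each basis element to $v^{|S|/2}$ times the corresponding orthonormal element in $b$, where
$$v=\frac{(2p-1)^2w(1-w)}{q(1-q)}\le w(\delta-1)^2\le1.$$
Here we used $q(1-q)\ge p(1-p)$. By Parseval's identity,
$$\mathbb E\,\Phi^2\le\eta.\tag{4}$$

**Proof of Theorem 3(a).** For fixed $a$ and uniform $\theta$, inequality (4) applies with $w=1/A$. Draw a list $\Theta$ of $\lceil3H\ln(A)/\eta\rceil$ independent uniform sequences. By the multiplicative Chernoff bound, the average of $\Phi(\theta,a)^2$ over the list exceeds $2\eta$ with probability at most $A^{-H}$. A union bound over the $A^m$ sequences $a$ gives a list with
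$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\Phi(\theta,a)^2\le2\eta\qquad\text{for every }a.\tag{5}$$
Let $\Pi'$ consist of the open-loop policies in this list.

Suppose an algorithm succeeds with probability at least $3/4$ using $n\le1/(64\eta)$ episodes. Put $\zeta=4\sqrt\eta$. A successful output has value at least $1/2+\zeta$. Run the output for $n'$ further episodes, and let $S_\theta$ be the average of $\Phi(\theta,a)$ over them. Choose first $n'$ and then $M$ large enough that each of the following steps loses probability at most $0.01$.

- By Hoeffding's inequality, success implies an average test reward of at least $1/2+3\zeta/4$.
- This event transfers to the ideal process.
- In the ideal process, Azuma's inequality puts the average test reward within $\zeta/4$ of $(1+S_\theta)/2$.

Let $\mathbb P_\theta$ be the ideal law of the transcript with the test rewards omitted. We have shown that
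$$\mathbb P_\theta(S_\theta\ge\zeta)\ge0.72\qquad\text{for all }\theta\in\Theta.\tag{6}$$

Let $\mathbb P_0$ be the corresponding law when all rewards are fair coins. It does not depend on $\theta$. Write $a^{(t)}$ for the action sequence of episode $t$, and let $E_\theta$ be the event $\sum_{t\le n}\Phi(\theta,a^{(t)})^2\le1/8$. Define $\mathbb P'_\theta$ like $\mathbb P_\theta$, except that rewards are fair coins from the first episode in which the running sum exceeds $1/8$.

The laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree on $E_\theta$. Since $\mathrm{kl}(\frac{1+\Phi}2\|\frac12)\le\Phi^2$, the chain rule gives $\mathrm{KL}(\mathbb P'_\theta\|\mathbb P_0)\le1/8$. By Pinsker's inequality,
$$\mathbb P_\theta(S_\theta\ge\zeta)\le\mathbb P'_\theta\big(\{S_\theta\ge\zeta\}\cup E_\theta^c\big)\le\mathbb P_0(S_\theta\ge\zeta)+\mathbb P_0(E_\theta^c)+\tfrac14.$$
Average over $\Theta$. By (5) and the inequalities of Jensen and Markov, the right side averages to at most
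$$\frac{2\eta}{\zeta^2}+16n\eta+\frac14\le\frac58.$$
This contradicts (6). ∎

**Proof of Theorem 3(b).** Let $\pi$ and $\theta$ always choose action $1$, and let $\nu$ be $\varepsilon$-greedy around action $2$. The $b_h$ are then independent with mean $w$. The constructions with $\varphi$ and $-\varphi$ have $V^\pi=(1\pm\sigma_k)/2$.

By (4), each of the two ideal laws has relative entropy at most $n\eta$ from the law with fair rewards. They are therefore within $\sqrt{2n\eta}$ of each other in total variation. The two mean absolute errors, averaged over the bijections, sum to at least
$$\sigma_k\big(1-\sqrt{2n\eta}-2Hn^2/M\big).$$
Let $M\to\infty$. ∎

## C Proofs of the Upper Bound and the Minimax Rates

**Proof of Theorem 2.** Fix $\pi$ and an episode, and condition on all earlier episodes. Given the history up to and including $x_h$, the mark $b_h$ has mean $w$. Hence the marks are independent, and $(U_h)$ is a martingale.

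*Step 1: hidden bits.* Let $P_h^1(\cdot\mid x)$ and $P_h^0(\cdot\mid x)$ be the next-state laws given $b_h=1$ and $b_h=0$. Both are mixtures of the laws $P_h(\cdot\mid x,a)$, so each is at most $\delta$ times the other. Therefore
$$S_h^1=\frac{\delta P_h^1-P_h^0}{\delta-1},\qquad S_h^0=\frac{\delta P_h^0-P_h^1}{\delta-1}$$
are probability kernels, and $P_h^b=pS_h^b+(1-p)S_h^{1-b}$ for $b\in\{0,1\}$.

We can thus generate the marks and states as follows. Draw independent pairs $(b_h,y_h)$ as in Section 4, and then draw $x_{h+1}\sim S_h^{y_h}(\cdot\mid x_h)$. Given $y$, the states are independent of the marks.

Define
$$\varphi(y)=\mathbb E\Big[\sum_{h=1}^H\bar r_h(x_h,\pi_h(x_h))\ \Big|\ y\Big].$$
Bits with mean $p$ produce the law of the states under $\pi$, so $V^\pi=\mathbb E_p\varphi=\mathbb E_q[\varphi L]$. Under $\pi$, the sum inside the expectation is the conditional mean of the return given the states, and so it lies in $[0,1]$. Every $y$ has positive probability under this law. Hence $0\le\varphi\le1$.

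*Step 2: bias.* Given the history up to $x_h$, the variable $b_hr_h/w$ has mean $\bar r_h(x_h,\pi_h(x_h))$, and $U_m$ has mean $U_{h-1}$. Thus
$$\mathbb E\sum_h\frac{b_h}wr_hU_{h-1}=\mathbb E\Big[U_m\sum_h\bar r_h(x_h,\pi_h(x_h))\Big]=\mathbb E_q\big[\varphi(y)\,\mathbb E[U_m\mid y]\big].$$
Bayes' rule gives $\mathbb E[W_h\mid y_h]=\xi_h$. The pairs are independent, so $\mathbb E[U_m\mid y]=\psi(|y|)$. Since $\mathbb E_q\psi=\omega_0$ and $\mathbb E_qL=1$,
$$|\mathbb EY-V^\pi|=\big|\mathbb E_q[(\varphi-\tfrac12)(\psi-L)]\big|\le\sigma_k/2.$$

*Step 3: variance.* Since $\sum_hr_h\le1$, the random part of $Y$ is at most $w^{-1}\max_{h\le m}|U_h|$ in absolute value. Doob's inequality gives $\operatorname{Var}Y\le4w^{-2}\|\psi\|_*^2$, where
$$\|\psi\|_*^2:=\mathbb EU_m^2=\sum_{j\le k}\omega_j^2\binom mj\Big(\frac{1-w}w\Big)^j.$$
This formula defines a norm on the span of $e_0(\xi),\dots,e_k(\xi)$.

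Let $\chi=\mathbb E_q\xi_1^2$ and $X=m\chi$. Direct calculation gives $\chi\le(\delta-1)^2$, and Jensen's inequality gives $\chi\le(1-w)/w$. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mathbb E_q$. The $e_j(\xi)$ are orthogonal with squared norms $\binom mj\chi^j$. So, for integers $K\ge X$,
$$\Big\|\sum_{j\ge K}e_j(\xi)\Big\|_2^2\le\sum_{j\ge K}\frac{X^j}{j!}\le\Big(\frac{eX}K\Big)^K.\tag{7}$$

Put $\psi_0=\sum_{j\le k}e_j(\xi)$ if $k\ge X$, and $\psi_0=0$ otherwise. In both cases $\|L-\psi_0\|_1\le(eX/k)^{k/2}$. By optimality of $\psi$, it follows that $\|\psi-\psi_0\|_1\le2(eX/k)^{k/2}$. Comparing coefficients and using Fact 1,
$$\|\psi-\psi_0\|_*\le(w\chi)^{-k/2}\|\psi-\psi_0\|_2\le2C_0^k\Big(\frac{em}{wk}\Big)^{k/2}.$$
Also $\|\psi_0\|_*^2\le w^{-k}\sum_{j\le k}\binom mj\le(em/(wk))^k$. Hence $\operatorname{Var}Y\le36\Lambda_k$ when $C\ge eC_0^2$.

*Step 4: concentration.* Across episodes, the conditionally centered values of $Y$ are martingale differences with conditional variance at most $36\Lambda_k$. This proves the claim about the plain average.

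Conditionally on earlier blocks, Chebyshev's inequality shows that a block average misses $V^\pi$ by more than $\sigma_k/2+12\sqrt{\Lambda_k/\lfloor n/J\rfloor}$ with probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half of the blocks miss with probability at most $e^{-J/8}$. A union bound over $\Pi'$ proves the uniform estimate. The returned policy loses at most twice the uniform error. ∎

**Proof of Theorem 4.** Let $v=(\delta-1)^2/A$. Theorem 2 gives
$$N^\star(\lambda)=O\big(\lambda^{-2}(CAH/k)^k\big),\qquad k=\deg(\lambda/2).\tag{8}$$
Next suppose that $\delta\to1$, $1\le K=o(H)$ and $\limsup\lambda/\sigma_{K-1}<1/2$. By Corollary 1(c), Theorem 3(a) eventually applies with $k=K-1$. It gives
$$N^\star(\lambda)=\Omega\Big(\frac{v^{-K}}{\ln H+K\ln(1/v)}\Big).\tag{9}$$

(a) Here $X\le H^{1-2\gamma}\le1$. If $k=\deg(\lambda/2)\ge1$, then (7) gives
$$\lambda^2/4<\sigma_{k-1}^2\le(eX/k)^k\le e\,H^{-k(2\gamma-1)}.$$
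Thus $H^k\le(4e/\lambda^2)^{1/(2\gamma-1)}$, which also holds for $k=0$. Since $(CA/k)^k$ is bounded in $k$, the upper bound follows from (8).

For fixed $K$, Theorem 1 and (3) give $\sigma_{K-1}\asymp B^{K/2}\asymp H^{-K(\gamma-1/2)}$. At $\lambda=\sigma_{K-1}/4$, the bound (9) is $\Omega(H^{2\gamma K}/\ln H)$, and $H^{2\gamma K}\asymp\lambda^{-4\gamma/(2\gamma-1)}$.

(b) Combine Corollary 1(b) with Theorem 2 for the upper bound, and with (9) for the lower bound.

(c) The quantity $N^\star$ is nondecreasing in $\delta$. If $\delta\le1+c/\sqrt H$, part (b) gives a polynomial bound, because $\sigma_k^\infty\to0$.

Otherwise, for every $c$ there are infinitely many $H$ with $\delta\ge1+c/\sqrt H$. Corollary 1(b) with $\tau=1/2$ gives $\sigma^\infty_{K-1}\ge(2\pi)^{-1/2}>1/3$ whenever $K\le\mu^2/4$. By part (b), $N^\star(\lambda)=\Omega(H^K/\ln H)$ along those $H$. Since $c$ is arbitrary, so is $K$.

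(d) By Corollary 1(a), both $\deg(\lambda/2)$ and $\deg(4\lambda)$ equal $(1+o(1))\kappa$. We also have $2\ln(1/\lambda)\le\kappa\ln(\kappa/B)$ and $B\asymp Hv$. So (8) gives
$$\ln N^\star(\lambda)\le(1+o(1))\kappa\ln\frac H\kappa+\kappa\ln\frac\kappa B\le(1+o(1))\kappa\ln\frac1v.$$
For the reverse inequality, use (9) with $K=\deg(4\lambda)$. Its denominator is $O(K\ln(1/v))$, because $\kappa>B$ implies $H=O(K/v)$. Finally, $\ln(1/v)\sim2\ln(1/(\delta-1))$. ∎

**Proof of Theorem 5.** We have $\Lambda_k=O(H^k)=o(n)$ and $n\eta=O(n/H^{k+1})=o(1)$. Theorem 2 and Theorem 3(b) therefore give $\mathcal R(n)=\sigma_k/2+o(1)$. Apply Corollary 1(b). ∎

## D Supporting Technical Results

**Fact 1** (hypercontractivity; O'Donnell, 2014, Chapter 10). There is an absolute constant $C_0\ge1$ such that every polynomial $f$ of degree at most $k$ in independent bits with means in $[1/3,2/3]$ satisfies $\|f\|_2\le C_0^k\|f\|_1$.

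This applies above because $\delta\le2$ implies $q\in[1/3,2/3]$.

**Fact 2** (Cover and Thomas, 2006, Lemma 17.5.1). For integers $0<j<m$ and $t=j/m$,
$$\binom mjt^j(1-t)^{m-j}\ge\frac1{\sqrt{8mt(1-t)}}.$$
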